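\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{fact}{Fact}
\newtheorem{hyp}{Hypothesis}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Trunc}{Trunc}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\obs}[1]{\|#1\|_\Omega}
\newcommand{\del}[1]{^{\setminus #1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\def\sfB{\mathsf{B}}\def\sfE{\mathsf{E}}\def\sfF{\mathsf{F}}\def\sfI{\mathsf{I}}
\def\sfJ{\mathsf{J}}\def\sfM{\mathsf{M}}\def\sfS{\mathsf{S}}
\def\bA{\mathbf{A}}\def\bC{\mathbf{C}}\def\bD{\mathbf{D}}\def\bH{\mathbf{H}}
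\def\bI{\mathbf{I}}\def\bJ{\mathbf{J}}\def\bM{\mathbf{M}}\def\bN{\mathbf{N}}
\def\bP{\mathbf{P}}\def\bQ{\mathbf{Q}}\def\bS{\mathbf{S}}\def\bU{\mathbf{U}}
\def\bV{\mathbf{V}}\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}\def\bZ{\mathbf{Z}}
\def\ba{\mathbf{a}}\def\bc{\mathbf{c}}\def\bg{\mathbf{g}}\def\bp{\mathbf{p}}
\def\bq{\mathbf{q}}\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\bDelta{\boldsymbol{\Delta}}\def\bGamma{\boldsymbol{\Gamma}}

\title{On Approximation Guarantees for Low Rank Tensor Completion\\ without Incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial time algorithm that completes \emph{every} $n\times n\times n$ tensor of multilinear rank $r$ outside $\varepsilon n$ slices, from $\tilde O((rn/\varepsilon)^{3/2})$ random entries. No incoherence, orthogonality or conditioning is assumed. The error decreases exponentially with the number of iterations until it is within a constant factor of the noise, and both the tensor and the noise may be chosen after the sampled positions are known. Under the standard hardness hypothesis for noisy 3-XOR, this sample size is essentially optimal among efficient algorithms, in the rank as well as in the dimension. The analysis shows that restricted strong concavity, which fails for completion problems, is restored by reweighting a few slices, and that suitable weights can be found by convex optimization. The algorithm extends to every fixed order $d$ with $n^{d/2}\operatorname{poly}(r,\log n,1/\varepsilon)$ entries.
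\end{abstract}

\section{Introduction}
\label{sec:introduction}
Many estimation problems ask for a low rank array that maximizes a concave objective. For matrices, Khanna, Elenberg, Dimakis and Negahban~\cite{khanna} showed that greedy rank one updates approach the best rank $r$ value at an exponential rate, provided the objective is smooth and strongly concave on low rank matrices. They asked whether their ideas extend to other atoms. We consider low rank tensors and the objective
\begin{equation}
\label{eq:problem}
\max_{\rank(\bX)\le r}\ \ell(\bX),\qquad \ell(\bX)=-\frac1p\sum_{e\in\Omega}(A_e-X_e)^2 ,
\end{equation}
where the mask $\Omega\subseteq[n]^d$ contains each position independently with probability $p$, the data $\bA$ are arbitrary, and rank means multilinear rank. This is tensor completion.

Two ingredients of the matrix theory are missing here. The best rank one update is NP-hard to find. More seriously, the restricted strong concavity (RSC) constant of~\eqref{eq:problem} is zero, because a rank one tensor can vanish on every observed position. The usual response is to assume that the target is incoherent and well conditioned. We ask what can be computed when the rank is the only assumption.

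\subsection{Atomic Sets and Slice Weights}
Multiplying a slice of a tensor by a positive number preserves its rank, and the same operation can be applied to the observed data. Problem~\eqref{eq:problem} is thus one member of a family of reweighted problems, and we let the algorithm move within this family. Each iteration chooses weights under which the current iterate and its residual are spread over many slices. It then adds one element of a tractable convex set of spread out atoms, and truncates the rank. A single potential function governs both steps and ensures that only a few slices have small weight at any time.

\subsection{Informal Result and Related Work}
\label{subsec:informal}
Write $\obs{\bZ}^2=p^{-1}\sum_{e\in\Omega}Z_e^2$, and let $\bZ\del{\sfB}$ be $\bZ$ with the slices in $\sfB$ set to zero.

\begin{theorem}[Recovery Guarantee, Informal]
Let $d=3$. With high probability over $\Omega$, the following holds for all data $\bA$ and all tensors $\bY$ of rank at most $r$. After at most $T$ polynomial time iterations, our algorithm returns $\hat\bX$ of rank at most $2r$ such that
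\begin{equation*}
\fro{(\hat\bX-\bY)\del{\sfB}}\le C\obs{\bA-\bY}+C\,2^{-T/10}\obs{\bA}
\end{equation*}
for a universal constant $C$ and some set $\sfB$ of $O(r\,p^{-2/3}\log^5n)$ slices.
\end{theorem}

Hence $\tilde O((rn/\varepsilon)^{3/2})$ exact entries yield any rank $r$ tensor outside $\varepsilon n$ slices, to any precision. Higher precision costs iterations but no further samples. Some slices must be excluded, since a spike at an unobserved position cannot be seen.

\paragraph{Related work:} Efficient algorithms that use about $n^{3/2}$ entries fall into two groups. The first has a slow rate. Barak and Moitra~\cite{barak} use a sum of squares relaxation and obtain, from $N$ samples, an average error of order $R\sqrt{n^{3/2}/N}$ up to logarithms and a noise term. Here $R$ is the total weight of a decomposition into incoherent rank one terms, which the rank does not control. The spectral estimators of Montanari and Sun~\cite{montanari} are also approximate and assume incoherence.

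The second group converges to the exact tensor under structural assumptions. Jain and Oh~\cite{jain} and Potechin and Steurer~\cite{potechin} need orthogonal incoherent components; for that class the latter use only $\tilde O(rn^{3/2})$ entries. Cai et al.~\cite{cai} need nearly orthogonal components, and Liu and Moitra~\cite{liu} need incoherent and robustly linearly independent ones. For multilinear rank $r$, Xia and Yuan~\cite{xia} use $\tilde O(r^{7/2}n^{3/2}+r^7n)$ entries, and Tong et al.~\cite{tong} improve the powers of $r$. Both bounds also grow polynomially with the incoherence and the condition number.

The closest result in spirit is for matrices. Kelner, Li, Liu, Sidford and Tian~\cite{kelner} introduced the goal of completing an arbitrary low rank matrix outside a few rows and columns. They achieve it on $99\%$ of them from $rn^{1+o(1)}$ entries, with output rank $rn^{o(1)}$, up to factors polylogarithmic in the accuracy. Applied to an unfolding of a third order tensor, their method needs $rn^{2+o(1)}$ entries. Recent sharp results on full matrix completion~\cite{cailuyou,hariri} assume incoherence. Later work on greedy and local search methods, for matrices~\cite{axiotis21,axiotis22} and for general atoms~\cite{zhang}, retains the RSC assumption. Negahban and Wainwright~\cite{negahban} prove a form of RSC for matrix completion on matrices that are not spiky.

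We borrow several tools. Our convex relaxation, and the connection to 3-XOR, are modeled on~\cite{barak}. To bound its complexity we use ideas from the refutation of semirandom constraint systems: splitting off heavy pairs~\cite{abascal}, normalizing by degrees~\cite{hsieh}, and giving one random sign to a whole matching~\cite{alrabiah}. Passing from such bounds to multiplicative deviation inequalities through the fat shattering dimension follows Srebro, Sridharan and Tewari~\cite{srebro}. Reweighting rows of a \emph{known} matrix to reduce its leverage scores goes back to Forster~\cite{forster} and Cohen et al.~\cite{cohen}.

\paragraph{Our contributions:} To our knowledge, this is the first polynomial time algorithm that completes arbitrary low rank third order tensors to high precision, outside a few slices, from $o(n^2)$ random entries. It rests on two new ingredients. One is an approximate isometry for a semidefinite relaxation, with the right dependence on the rank. The other is a reweighting potential that turns this additive guarantee into exponential convergence, while neither the rank nor the number of excluded slices grows. We also give a matching conditional lower bound, and full recovery of incoherent tensors with no dependence on a condition number.

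\section{Background}
\label{sec:background}
Vectors, matrices and tensors are set in bold, and index sets other than $\Omega$ in sans serif. The order $d\ge3$ is fixed and $n\ge 3$. The letters $C,c$ and the notation $O(\cdot)$ stand for positive constants that depend only on $d$, and $\tilde O(\cdot)$ also hides powers of $\log n$. The spectral norm of a matrix is $\|\cdot\|_2$.

A \emph{slice} $l=(m,i)$ is the set of positions in $[n]^d$ whose $m$th coordinate is $i$. There are $dn$ slices, and each position lies in $d$ of them. The \emph{unfolding} $\bX_{(m)}$ is the $n\times n^{d-1}$ matrix whose rows are the slices of mode $m$. A slice of any other mode is a set of columns of $\bX_{(m)}$.

\begin{defin}[Rank]
The rank of a tensor is $\rank(\bX)=\max_m\rank(\bX_{(m)})$.
\end{defin}

Rank is subadditive, and does not increase when slices are rescaled or set to zero. A sum of $r$ outer products has rank at most $r$, so our results cover all tensors of CP rank $r$.

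Let $\Trunc_{k}(\bX)$ be obtained by projecting each mode $m$ onto the top $k$ left singular vectors of $\bX_{(m)}$. It has rank at most $k$, and by~\cite{lathauwer},
\begin{equation}
\label{eq:hosvd}
\fro{\bX-\Trunc_k(\bX)}^2\le\sum_{m=1}^d\ \min_{\rank(\bM)\le k}\fro{\bX_{(m)}-\bM}^2 .
\end{equation}

\begin{defin}[Ridge Leverage]
The ridge leverage of row $i$ of a matrix $\bX$ is the $i$th diagonal entry of $r\bX\bX^\top(\bI+r\bX\bX^\top)^{-1}$. The ridge leverage of a column is defined by applying this to $\bX^\top$.
\end{defin}

The ridge leverages of the rows sum to at most $\rank(\bX)$, and so do those of the columns.

\begin{defin}[Shattering]
A set $\cK$ of arrays $\tau$-shatters a set $\sfS$ of positions if for every $\xi\in\{\pm1\}^{\sfS}$ there is $\bZ\in\cK$ with $\xi_eZ_e\ge\tau$ for all $e\in\sfS$.
\end{defin}

\begin{rem}
\label{rem:fat}
The usual definition of the fat shattering dimension allows a threshold at each position. For a convex set with $\cK=-\cK$ this makes no difference: if $\bZ$ and $\bZ'$ realize $\xi$ and $-\xi$ around some thresholds, then $(\bZ-\bZ')/2$ realizes $\xi$ around zero.
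\end{rem}

\section{Setup}
\label{sec:setup}
Let $\gamma>0$ be a sufficiently small constant depending on $d$, and then let $C_\gamma$ be sufficiently large depending on $\gamma$ and $d$. Put $\alpha=d-\frac32$ for odd $d$ and $\alpha=d-1$ for even $d$. Our parameters are
\begin{equation}
\label{eq:parameters}
K=3r,\qquad b=\Big\lceil C_\gamma\big(r^{\alpha}p^{-1}\log^6n\big)^{2/d}\Big\rceil,\qquad s=\lceil C_\gamma\, b\log n\rceil .
\end{equation}
For $d=3$ this gives $s=O(r\,p^{-2/3}\log^5n)$. Note that $b\ge K$. We assume $b\le n$ throughout, since otherwise our final guarantees hold trivially by excluding all slices of one mode. In particular $p\ge n^{-d/2}$.

\begin{defin}[Flat Atoms]
\label{def:flat}
The set $\cT$ consists of the tensors
\begin{equation*}
Z_{i_1\dots i_d}=\ip{\ba_{i_1}}{\bu^{(2)}_{i_2}\otimes\cdots\otimes\bu^{(d)}_{i_d}},
\end{equation*}
where $\sum_i\|\ba_i\|^2\le1$ and $\|\ba_i\|^2\le1/b$, and where for each $m\ge 2$ the vectors $\bu^{(m)}_i$ are the rows of an $n\times K$ matrix of spectral norm at most $1$ and satisfy $\|\bu^{(m)}_i\|^2\le K/b$.
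\end{defin}

Every tensor of rank at most $K$ and unit Frobenius norm becomes a flat atom after at most $db$ slices are removed (Lemma~\ref{lem:flatten}). The algorithm works with a convex relaxation $\cK$ of $\cT$. Let
\begin{equation*}
h=\lfloor d/2\rfloor,\qquad\beta=(K/b)^h,\qquad\rho=K^h .
\end{equation*}
Call a family of vectors \emph{$(\beta',\rho')$-bounded} if each squared norm is at most $\beta'$ and the squared norms sum to at most $\rho'$.

\begin{defin}[Relaxed Atoms]
\label{def:relaxed}
For odd $d$, write positions as $(i,j,k)\in[n]\times[n]^h\times[n]^h$. Then $\bZ\in\cK$ if there are vectors in a Euclidean space such that
\begin{gather*}
Z_{ijk}=\ip{\ba_i}{\bg_{jk}}=\ip{\bc_{ij}}{\bw_k}=\ip{\bc'_{ik}}{\bv_j},\qquad
\ip{\bg_{jk}}{\bg_{j'k'}}=\ip{\bp_{jj'}}{\bq_{kk'}},\\
\|\bc_{ij}\|^2\le\beta\|\ba_i\|^2,\qquad\|\bc'_{ik}\|^2\le\beta\|\ba_i\|^2,
\end{gather*}
where $(\ba_i)$ is $(1/b,1)$-bounded, $(\bv_j)$ and $(\bw_k)$ are $(\beta,\rho)$-bounded, and $(\bp_{jj'})$ and $(\bq_{kk'})$ are $(\beta^2,\rho)$-bounded.

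For even $d$, write positions as $(j,k)\in[n]^h\times[n]^h$. Then $\bZ\in\cK$ if $Z_{jk}=\ip{\bc_j}{\bw_k}$, where $(\bc_j)$ is $(\beta/K,1)$-bounded and $(\bw_k)$ is $(\beta,\rho)$-bounded.
\end{defin}

All constraints are linear in the Gram matrix of the vectors. So $\cK$ is convex, and least squares over $\cK$ is a semidefinite program of size $n^{O(1)}$. Also $\cK=-\cK$.

To see that $\cT\subseteq\cK$, let $\bw_k$ be the tensor product of the last $h$ vectors $\bu^{(m)}_{i_m}$. For even $d$, let $\bc_j$ be the contraction of $\ba_{i_1}$ with the other $h-1$ of them. For odd $d$, let $\bv_j$ be the tensor product of the other $h$, view $\ba_i$ as a $\rho\times\rho$ matrix, and take
\begin{equation*}
\bg_{jk}=\bv_j\otimes\bw_k,\quad\bc_{ij}=\ba_i^\top\bv_j,\quad\bc'_{ik}=\ba_i\bw_k,\quad\bp_{jj'}=\ip{\bv_j}{\bv_{j'}},\quad\bq_{kk'}=\ip{\bw_k}{\bw_{k'}} .
\end{equation*}
The bounds on the sums hold because a Kronecker product of matrices of spectral norm at most $1$ again has spectral norm at most $1$.

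\subsection{Algorithm}
\label{sec:algo}
A \emph{weighting} is a pair $\theta=(t,\bx)$, with a real number $t\le T$ and a number $x_l\ge0$ for each slice $l$. Here $T$ is the iteration budget. The weighting acts on tensors by
\begin{equation*}
Z^\theta_e=2^{\,t-\sum_{l\ni e}x_l}\,Z_e .
\end{equation*}
Thus $t$ magnifies the whole tensor and $x_l$ shrinks slice $l$. Define
\begin{align}
F(\bZ)&=\frac\gamma r\sum_{m=1}^d\log\det\big(\bI+r\,\bZ_{(m)}\bZ_{(m)}^\top\big),\nonumber\\
\Psi(\bX,\theta)&=\obs{(\bA-\bX)^\theta}^2+F(\bX^\theta)+\frac1s\sum_lx_l-t .\label{eq:potential}
\end{align}
The potential rewards magnification, which is affordable only when the residual is small, and charges for shrinking slices. The term $F$ makes it profitable to shrink slices of high leverage.

The function $\Psi(\bX,\cdot)$ is convex. Its first term is a nonnegative combination of exponentials of linear functions of $\theta$. By the Cauchy--Binet formula, so is each determinant in $F(\bX^\theta)$, and the logarithm of such a combination is convex. We call $\theta$ \emph{balanced for $\bX$} if it minimizes $\Psi(\bX,\cdot)$ to within $1/(4s)$.

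\begin{algorithm}[H]
\caption{\textsc{ReweightedPursuit}($\bA$, $\Omega$, $p$, $r$, $T$)}
\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} observed entries, scaled so that $\obs{\bA}=1$; rank $r$; iteration budget $T$
\STATE $\bX\gets\mathbf 0$, and $\theta\gets$ a weighting balanced for $\bX$
\FOR{$i=1\ldots T$}
\STATE $\bZ\gets$ a minimizer of $\obs{(\bA-\bX)^\theta-\bZ}$ over $36\,\cK$, to within $\gamma$
\STATE define $\bX_+$ by $\bX_+^\theta=\Trunc_{2r}(\bX^\theta+\bZ)$
\STATE $\theta_+\gets$ a weighting balanced for $\bX_+$
\STATE {\bfseries if} $\Psi(\bX_+,\theta_+)>\Psi(\bX,\theta)-1/10$ {\bfseries then break}
\STATE $(\bX,\theta)\gets(\bX_+,\theta_+)$
\ENDFOR
\STATE {\bfseries return} $\hat\bX=\bX$ and $\sfM=\{l:x_l\ge1\}$
\end{algorithmic}
\end{algorithm}

\begin{rem}
We count arithmetic operations on real numbers and singular value decompositions. Every accepted pair has $\Psi\le2$, so the search for weights can be confined to $-2\le t\le T$ and $\sum_lx_l\le s(T+2)$. Both convex programs are needed only to inverse polynomial accuracy. The running time is therefore polynomial in $n$ and $T$.
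\end{rem}

\section{Analysis}
\label{sec:analysis}
We first isolate the one property of the mask that we use, and then derive a substitute for RSC from it. All proofs are in the appendix.

\begin{theorem}
\label{thm:isometry}
With probability at least $1-n^{-10}$, every $\bZ\in\cK$ satisfies
\begin{equation}
\label{eq:isometry}
\obs{\bZ}\le7\fro{\bZ}+\gamma\qquad\text{and}\qquad\fro{\bZ}\le7\obs{\bZ}+\gamma .
\end{equation}
\end{theorem}

We call a mask \emph{good} if it satisfies~\eqref{eq:isometry}. The main step of the proof is a bound on the sets that $\cK$ can $\tau$-shatter. For $d=3$ they have size $\tilde O((K/b)^{3/2}/\tau^2)$, which is the source of the relation $b\approx r\,p^{-2/3}$.

For the objective~\eqref{eq:problem}, RSC would say that $\fro{\bDelta}\le C\obs{\bDelta}$ for all low rank $\bDelta$. This becomes true when a few slices are removed from the left side.

\begin{theorem}[RSC Outside a Few Slices]
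\label{thm:rsc}
Let $\Omega$ be good. For every $\bDelta$ of rank at most $3r$ there is a set $\sfB$ of at most $972\,d^2b$ slices such that
\begin{equation*}
\fro{\bDelta\del{\sfB}}\le18\obs{\bDelta}.
\end{equation*}
\end{theorem}

There is no additive error, and $|\sfB|$ does not depend on how large $\bDelta$ is off the mask. Repeatedly deleting the heaviest slices would not give this, because the number of rounds can be unbounded. The proof shrinks slices instead of deleting them.

\subsection{Pursuit Improvement}
\label{sec:improve}
We can now state the approximation guarantee for Algorithm~\ref{alg:main}.

\begin{theorem}
\label{thm:approx}
Let $\Omega$ be good and let $\bA$ be arbitrary. Algorithm~\ref{alg:main} returns $\hat\bX$ of rank at most $2r$ and a set $\sfM$ of at most $12ds$ slices such that
\begin{equation*}
\obs{(\bA-\hat\bX)\del{\sfM}}\le C\inf_{\rank(\bY)\le r}\obs{\bA-\bY}+C\,2^{-T/10}\obs{\bA}.
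\end{equation*}
\end{theorem}

The proof shows that $\Psi$ drops by a constant in each iteration, as long as the weighted noise is small. By Theorem~\ref{thm:rsc}, the weighted error $\bY-\bX$ is a multiple of a flat atom outside an unknown set of $O(b)$ slices. Under a balanced weighting these slices carry little residual, so Step 4 finds that atom approximately. They also carry little leverage, so whatever the iterate contains on them adds at most $r$ to its approximate rank. The truncation in Step 5 is therefore nearly lossless.

\begin{rem}
Weights move in both directions. A slice that is shrunk at one level of accuracy can be restored at the next, and this keeps $|\sfM|$ independent of $T$.
\end{rem}

\section{Recovery Guarantees}
\label{sec:recovery}
Theorem~\ref{thm:approx} concerns the observed entries. Combined with Theorem~\ref{thm:rsc}, it also controls the unobserved ones.

\begin{theorem}
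\label{thm:recovery}
With probability at least $1-n^{-10}$ over $\Omega$, the following holds for all $\bA$, all $T$ and all $\bY$ of rank at most $r$. There is a set $\sfB$ of $O(s)$ slices such that the output of Algorithm~\ref{alg:main} satisfies
\begin{equation*}
\fro{(\hat\bX-\bY)\del{\sfB}}\le C\obs{\bA-\bY}+C\,2^{-T/10}\obs{\bA}.
\end{equation*}
In particular, $|\sfB|\le\varepsilon n$ once the expected number of samples satisfies
\begin{equation*}
pn^d\ge C\,r^{\alpha}(n/\varepsilon)^{d/2}\log^{6+d/2}n ,
\end{equation*}
which for $d=3$ is $C(rn/\varepsilon)^{3/2}\log^{15/2}n$.
\end{theorem}

If $\bA$ and $\bY$ are fixed before the mask, then $\bbE\obs{\bA-\bY}^2=\fro{\bA-\bY}^2$. So, apart from the exponentially small term, the error is proportional to the Frobenius norm of the noise, with no factor of $n$ or $r$. The set $\sfB$ depends on $\bY$, and no algorithm can identify it in general.

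Under incoherence the excluded slices can be repaired. Call $\bY$ \emph{$\mu$-incoherent}, for $\mu\ge1$, if the column space of each unfolding has an orthonormal basis whose rows have squared norm at most $\mu r/n$.

\begin{corollary}
\label{cor:full}
Let $\bY$ be a fixed $\mu$-incoherent tensor of rank at most $r$. From $n^{d/2}(\mu r\log n)^{O(1)}$ uniformly random exact entries, one can compute in time $\operatorname{poly}(n,\log(1/\delta))$ a tensor $\hat\bY$ with $\fro{\hat\bY-\bY}\le\delta\fro{\bY}$, with probability $1-O(n^{-10})$. For $d=3$ the number of entries is $\tilde O(\mu^3r^{9/2}n^{3/2})$.
\end{corollary}

This sample size depends neither on $\delta$ nor on the singular values of the unfoldings. We do not claim that its powers of $\mu$ and $r$ are optimal.

\subsection{A Matching Computational Lower Bound}
For $d=3$ the sample size in Theorem~\ref{thm:recovery} is essentially optimal under the following standard hypothesis, which is supported by sum of squares lower bounds~\cite{kmow}.

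\begin{hyp}[Noisy 3-XOR]
\label{hyp:xor}
Fix $\zeta,\eta\in(0,\frac12)$. Include each triple of $[n_0]^3$ independently with probability $2n_0^{-3/2-\zeta}$. Label the included triples either by independent uniform signs, or by $x_iy_jz_k$ for uniform $x,y,z\in\{\pm1\}^{n_0}$, with each label flipped independently with probability $\eta$. No randomized polynomial time algorithm distinguishes the two cases with constant advantage.
\end{hyp}

\begin{theorem}
\label{thm:lower}
Assume Hypothesis~\ref{hyp:xor}, and fix $\zeta\in(0,\frac12)$ and $C_0>0$. Let $r$ and $n$ be efficiently computable functions of $n_0$ with $rn_0\le n\le\operatorname{poly}(n_0)$, and let $d=3$ and $p=n_0^{-3/2-\zeta}$. No randomized polynomial time algorithm has the following guarantee. For all fixed $\bA,\bY$ with entries in $\{0,\pm1\}$ and $\rank(\bY)\le r$, given $\bA$ on $\Omega$, it returns with probability at least $0.9$ a tensor $\hat\bX$ such that
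\begin{equation*}
\fro{(\hat\bX-\bY)\del{\sfB}}\le C_0\obs{\bA-\bY}+1
\end{equation*}
for some set $\sfB$ of at most $rn_0/100=r\,p^{-2/(3+2\zeta)}/100$ slices.
\end{theorem}

For $n=rn_0$, this says that $(rn)^{3/2}(n/r)^{-\zeta}$ samples do not suffice for efficient recovery outside $n/100$ slices. The case $r=1$ is essentially the argument of Barak and Moitra~\cite{barak}. The lower bound applies to algorithms that tolerate noise, as ours does. It says nothing about exact data, for which 3-XOR is solved by Gaussian elimination.

\section{Conclusion}
A rank bound alone is enough for efficient tensor completion outside a few slices, and for third order tensors the number of entries needed is about $(rn)^{3/2}$. The exponential convergence that greedy methods owe to restricted strong concavity can be obtained here by choosing slice weights along with the iterate. Two questions remain. For $d\ge4$ we do not know the optimal power of $r$. It would also be useful to replace the semidefinite program by a spectral step, so that the method becomes practical.

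\newpage
\appendix
\section{Supplement}
This appendix proves the results in the order in which they were stated. Besides~\eqref{eq:hosvd} and textbook facts, we use the following published inequalities.

\begin{fact}[\cite{tropp16}]
\label{fact:rosenthal}
Let $\bN_i$ be independent centered random matrices with both dimensions at most $n^d$. If $\sum_i\bbE\bN_i\bN_i^\top\preceq\bI$ and $\sum_i\bbE\bN_i^\top\bN_i\preceq\bI$, then
\begin{equation*}
\bbE\Big\|\sum_i\bN_i\Big\|_2\le C\sqrt{\log n}+C\log n\,\big(\bbE\max_i\|\bN_i\|_2^2\big)^{1/2}.
\end{equation*}
\end{fact}

\begin{fact}[\cite{tropp12}]
\label{fact:tails}
(a) If $\bM_1,\dots,\bM_q$ are $N\times N$ matrices of spectral norm at most $1$ and $\xi_f$ are independent uniform signs, then $\Pr[\|\sum_f\xi_f\bM_f\|_2\ge u]\le2Ne^{-u^2/(2q)}$.

(b) Let $\bU$ have $N$ rows, each of squared norm at most $L/N$, and at most $r$ columns, which are orthonormal. If $\sfI$ consists of $q$ independent uniform row indices, then $\bU_\sfI^\top\bU_\sfI\succeq\frac q{2N}\bI$ with probability at least $1-re^{-q/(8L)}$.
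\end{fact}

\begin{fact}[\cite{alon}]
\label{fact:cover}
Let $0<\tau\le1$. A class of functions from an $N$-point set to $[-1,1]$, with fat shattering dimension $D$ at scale $\tau/4$, has a $\tau$-cover in the supremum norm of size at most $\exp(C(D+1)\log^2(2N/\tau))$.
\end{fact}

\subsection{Proof of Theorem~\ref{thm:isometry}}
We bound the size of shattered sets in three lemmas, and then pass to the random mask.

\begin{lemma}
\label{lem:bilinear}
Let $\bC_i$ be independent centered random matrices with both dimensions at most $n^d$, and let $\rho_0,v>0$. Let $\bP,\bQ$ range over all matrices with
\begin{equation*}
\fro{\bP}^2,\ \fro{\bQ}^2\le\rho_0,\qquad\sum_i\bbE\fro{\bC_i^\top\bP}^2\le v,\qquad\sum_i\bbE\fro{\bC_i\bQ}^2\le v .
\end{equation*}
Then
\begin{equation*}
\bbE\sup_{\bP,\bQ}\sum_i\ip{\bP}{\bC_i\bQ}\le C\sqrt{\rho_0v\log n}+C\rho_0\log n\,\big(\bbE\max_i\|\bC_i\|_2^2\big)^{1/2}.
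\end{equation*}
\end{lemma}
\begin{proof}
Let $\sigma=\sqrt{v/\rho_0}$ and define
\begin{equation*}
\bGamma=\sigma\bI+\sigma^{-1}\sum_i\bbE\bC_i\bC_i^\top,\qquad
\bGamma'=\sigma\bI+\sigma^{-1}\sum_i\bbE\bC_i^\top\bC_i,\qquad
\bN_i=\bGamma^{-1/2}\bC_i(\bGamma')^{-1/2}.
\end{equation*}
Since $\bGamma,\bGamma'\succeq\sigma\bI$, the matrices $\bN_i$ satisfy the variance conditions of Fact~\ref{fact:rosenthal}, and $\|\bN_i\|_2\le\|\bC_i\|_2/\sigma$. Both $\fro{\bGamma^{1/2}\bP}^2$ and $\fro{(\bGamma')^{1/2}\bQ}^2$ are at most $\sigma\rho_0+v/\sigma=2\sqrt{\rho_0v}$. The supremum is therefore at most $2\sqrt{\rho_0v}\,\|\sum_i\bN_i\|_2$, and Fact~\ref{fact:rosenthal} gives the claim.
\end{proof}

\begin{lemma}
\label{lem:matrixshatter}
Consider the matrices $Z_{jk}=\ip{\bc_j}{\bw_k}$, with both dimensions at most $n^d$, where $(\bc_j)$ is $(\beta_1,\rho_1)$-bounded and $(\bw_k)$ is $(\beta_2,\rho_2)$-bounded. If they $\tau$-shatter $\sfS$, then
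\begin{equation*}
\tau^2|\sfS|\le C(\beta_1\rho_2+\beta_2\rho_1)\log n .
\end{equation*}
\end{lemma}
\begin{proof}
Assume $\sfS\ne\emptyset$, so that $\tau_0=\tau/\sqrt{\beta_1\beta_2}\le1$. Let $\bP$ and $\bQ$ have rows $\bc_j/\sqrt{\beta_1}$ and $\bw_k/\sqrt{\beta_2}$. For $e\in\sfS$, let $\bC_e$ have a uniform sign at position $e$ and zeros elsewhere. Lemma~\ref{lem:bilinear} applies with $\rho_0=\rho_1/\beta_1+\rho_2/\beta_2$ and $v=|\sfS|$. As every sign pattern is realized,
\begin{equation*}
\tau_0|\sfS|\le C\sqrt{\rho_0|\sfS|\log n}+C\rho_0\log n .
\end{equation*}
Whichever term is larger, $\tau_0\le1$ gives $\tau_0^2|\sfS|\le C\rho_0\log n$.
\end{proof}

Put $H=K^\alpha b^{-d/2}$. By~\eqref{eq:parameters} and $b\le n$,
\begin{equation}
\label{eq:H}
n^{-d/2}\le H\le3^\alpha C_\gamma^{-d/2}\,p/\log^6n\le1 .
\end{equation}

\begin{lemma}
\label{lem:shatter}
Every $\bZ\in\cK$ has $Z_e^2\le H$ for all $e$. If $\cK$ $\tau$-shatters $\sfS$, then $\tau^2|\sfS|\le CH\log^3n$.
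\end{lemma}
\begin{proof}
For even $d$ we have $\beta^2/K\le\beta\le\beta\rho/K=H$. This gives the first claim, and Lemma~\ref{lem:matrixshatter} gives the second.

Let $d=2h+1$, so that $H=K^{2h-1/2}b^{-h-1/2}$. Since $h\ge1$ and $K\le b$,
\begin{equation}
\label{eq:compare}
\beta\sqrt{\rho/b}\le H\qquad\text{and}\qquad\beta^2\le\beta\rho/b\le H .
\end{equation}
In particular $Z_{ijk}^2\le\|\bc_{ij}\|^2\|\bw_k\|^2\le\beta^2/b\le H$. Let $\nu=\lceil\beta^{-1}\sqrt{\rho/b}\,\rceil$. Then
\begin{equation}
\label{eq:nu}
\nu\beta^2\le2H\qquad\text{and}\qquad\rho/(b\nu)\le H .
\end{equation}
For each $i$, view $\{(j,k):(i,j,k)\in\sfS\}$ as a bipartite graph. Remove matchings of exactly $\nu$ edges from it for as long as possible, and let $q_i$ be the number of matchings removed. We count the remaining edges and the removed edges separately.

\emph{Remaining edges.} By K\H{o}nig's theorem, the remaining edges of each graph are covered by fewer than $\nu$ vertices. Let $\sfF$ be the set of pairs $(i,j)$ such that $j$ is a left vertex of the $i$th cover. For any $\bZ\in\cK$, the family $(\bc_{ij})_{(i,j)\in\sfF}$ is $(\beta/b,\nu\beta)$-bounded. Apply Lemma~\ref{lem:matrixshatter} to $Z_{ijk}=\ip{\bc_{ij}}{\bw_k}$. The number of remaining edges covered from the left is at most
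\begin{equation*}
C\tau^{-2}(\beta\rho/b+\nu\beta^2)\log n\le C\tau^{-2}H\log n .
\end{equation*}
The same holds on the right, using $Z_{ijk}=\ip{\bc'_{ik}}{\bv_j}$.

\emph{Removed edges.} There are $\nu\sum_iq_i$ of these, and we may assume that this number is positive. Group the $q_i$ by powers of two. This yields $q\ge1$ and a set $\sfI$ with $q_i\ge q$ on $\sfI$ and $|\sfI|q\ge c\sum_iq_i/\log n$. It suffices to prove
\begin{equation}
\label{eq:goal}
\tau^2|\sfI|q\nu\le CH\log^2n .
\end{equation}
For $i\in\sfI$, let $\bM_{i1},\dots,\bM_{iq}$ be the biadjacency matrices of $q$ of its matchings. Let $\bS_i=\sum_f\xi_{if}\bM_{if}$ with independent uniform signs $\xi_{if}$. The matchings are edge disjoint, so for every choice of signs some $\bZ\in\cK$ satisfies
\begin{equation*}
\tau|\sfI|q\nu\le\sum_{i\in\sfI}\Big\langle\ba_i,\sum_{j,k}S_i(j,k)\,\bg_{jk}\Big\rangle .
\end{equation*}
Let $\bP$ and $\bQ$ have rows $\bp_{jj'}$ and $\bq_{kk'}$. The Cauchy--Schwarz inequality and the constraint $\ip{\bg_{jk}}{\bg_{j'k'}}=\ip{\bp_{jj'}}{\bq_{kk'}}$ give
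\begin{equation}
\label{eq:cs}
(\tau|\sfI|q\nu)^2\le\min\{1,|\sfI|/b\}\sum_{i\in\sfI}\ip{\bP}{(\bS_i\otimes\bS_i)\bQ}.
\end{equation}
Write $\bS_i\otimes\bS_i=\sum_f\bM_{if}\otimes\bM_{if}+\bC_i$, where
\begin{equation*}
\bC_i=\sum_{f<f'}\xi_{if}\xi_{if'}\,(\bM_{if}\otimes\bM_{if'}+\bM_{if'}\otimes\bM_{if}).
\end{equation*}
Each $\bM_{if}\otimes\bM_{if'}$ is a partial permutation matrix with $\nu^2$ ones, and the rows of $\bP$ and $\bQ$ have norm at most $\beta$. The terms $\bM_{if}\otimes\bM_{if}$ therefore contribute at most $|\sfI|q\nu^2\beta^2$ to the sum in~\eqref{eq:cs}.

The $\bC_i$ are independent and centered. The products $\xi_{if}\xi_{if'}$ with $f<f'$ are orthonormal, so for fixed $\bP,\bQ$ both $\bbE\fro{\bC_i^\top\bP}^2$ and $\bbE\fro{\bC_i\bQ}^2$ are at most $2q^2\nu^2\beta^2$. Also $\|\bC_i\|_2\le\|\bS_i\|_2^2+q$. Fact~\ref{fact:tails}(a), a union bound over $i$ and integration of the tail give $(\bbE\max_i\|\bC_i\|_2^2)^{1/2}\le Cq\log n$.

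Now take the supremum over $\bP,\bQ$ in~\eqref{eq:cs}, and then the expectation. Lemma~\ref{lem:bilinear}, with $\rho_0=\rho$ and $v=2|\sfI|q^2\nu^2\beta^2$, yields
\begin{equation*}
(\tau|\sfI|q\nu)^2\le C\min\{1,|\sfI|/b\}\Big(|\sfI|q\nu^2\beta^2+q\nu\beta\sqrt{|\sfI|\rho\log n}+\rho q\log^2n\Big).
\end{equation*}
In the three terms, bound the minimum by $1$, by $\sqrt{|\sfI|/b}$ and by $|\sfI|/b$ respectively. Dividing by $|\sfI|q\nu$,
\begin{equation*}
\tau^2|\sfI|q\nu\le C\Big(\nu\beta^2+\beta\sqrt{\rho/b}\,\sqrt{\log n}+\frac{\rho}{b\nu}\log^2n\Big).
\end{equation*}
With~\eqref{eq:compare} and~\eqref{eq:nu}, this proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:isometry}]
Consider the scales $\tau=2^{-a}\sqrt H$ for $a=1,\dots,\lceil d\log_2n\rceil$. By~\eqref{eq:H} they are all at least $n^{-2d}$. Lemma~\ref{lem:shatter}, Remark~\ref{rem:fat} and Fact~\ref{fact:cover} give a $(\tau/4)$-cover of $\cK$ in the supremum norm, of size at most $\exp(C\tau^{-2}H\log^5n)$. This cover does not depend on $\Omega$.

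To each element $\bZ'$ of the cover associate the set $\sfF=\{e:|Z'_e|\ge3\tau/4\}$. For $\bZ\in\cK$ write $\sfE_\tau=\{e:|Z_e|\ge\tau\}$. Then $\sfE_\tau\subseteq\sfF\subseteq\sfE_{\tau/2}$ for one of these sets.

For a fixed $\sfF$, Markov's inequality applied to $\exp(\pm|\Omega\cap\sfF|)$ shows that
\begin{equation*}
\tfrac12p|\sfF|-u\le|\Omega\cap\sfF|\le2p|\sfF|+u
\end{equation*}
with probability at least $1-2e^{-u}$. Take $u=u_\tau=C\tau^{-2}H\log^5n$ with $C$ large, and note that $u_\tau\ge C\log^5n$. By a union bound, with probability at least $1-n^{-10}$, for all $\bZ\in\cK$ and all scales,
\begin{equation}
\label{eq:counts}
|\Omega\cap\sfE_\tau|\le2p|\sfE_{\tau/2}|+u_\tau,\qquad p|\sfE_\tau|\le2|\Omega\cap\sfE_{\tau/2}|+2u_\tau .
\end{equation}
Every $z\in[0,\sqrt H]$ satisfies
\begin{equation*}
z^2\le4\sum_\tau\tau^2\,\mathbf 1[z\ge\tau]+Hn^{-2d},\qquad\sum_\tau\tau^2\,\mathbf 1[z\ge\tau/2]\le\tfrac{16}3z^2 .
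\end{equation*}
Multiply~\eqref{eq:counts} by $4\tau^2/p$ and sum over the scales to get
\begin{equation*}
\obs{\bZ}^2\le43\fro{\bZ}^2+Cp^{-1}H\log^6n,\qquad\fro{\bZ}^2\le43\obs{\bZ}^2+Cp^{-1}H\log^6n .
\end{equation*}
By~\eqref{eq:H}, the last term is at most $\gamma^2$ when $C_\gamma$ is large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rsc}}
\begin{lemma}
\label{lem:flatten}
If $\rank(\bZ)\le K$, there is a set $\sfB$ of at most $db$ slices with $\bZ\del{\sfB}\in\fro{\bZ}\cdot\cT$.
\end{lemma}
\begin{proof}
Assume $\fro{\bZ}=1$. For $m\ge2$, let $\bU^{(m)}$ be an orthonormal basis of the column space of $\bZ_{(m)}$, padded with zero columns to width $K$. Expanding the slices of mode $1$ in $\bU^{(2)}\otimes\cdots\otimes\bU^{(d)}$ gives the representation of Definition~\ref{def:flat}, with $\sum_i\|\ba_i\|^2=1$. At most $b$ of the $\ba_i$ have squared norm above $1/b$, and at most $b$ rows of each $\bU^{(m)}$ have squared norm above $K/b$. Set these to zero.
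\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rsc}]
Fix $\eta>\obs{\bDelta}$. For a vector $\bx$ of nonnegative integers indexed by slices, let $\Delta^{\bx}_e=2^{-\sum_{l\ni e}x_l}\Delta_e$. Choose $\bx$ to minimize
\begin{equation*}
\fro{\bDelta^{\bx}}^2+\frac{\eta^2}{db}\sum_lx_l ,
\end{equation*}
and let $z=\fro{\bDelta^{\bx}}$. The minimum exists because only finitely many $\bx$ do as well as $\bx=\mathbf 0$.

Let $\sfB'$ be the set that Lemma~\ref{lem:flatten} gives for $\bDelta^{\bx}$, and let $y=\fro{(\bDelta^{\bx})\del{\sfB'}}$. Shrinking and deleting slices does not increase $\obs{\cdot}$, so~\eqref{eq:isometry} gives $y\le7\eta+\gamma z\le7\eta+z/2$.

Raising $x_l$ by one on all of $\sfB'$ lowers the first term of the objective by at least $\frac34(z^2-y^2)$, and raises the second by at most $\eta^2$. By minimality, $z^2\le y^2+\frac43\eta^2$. Hence $z\le y+2\eta\le9\eta+z/2$, that is, $z\le18\eta$.

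Let $\sfB=\{l:x_l>0\}$. Lowering $x_l$ by one multiplies the squared norm of slice $l$ by four. By minimality, each slice in $\sfB$ therefore has squared norm at least $\eta^2/(3db)$ in $\bDelta^{\bx}$. The squared norms of all slices sum to $dz^2\le324\,d\eta^2$, so $|\sfB|\le972\,d^2b$. Outside $\sfB$ the tensors $\bDelta$ and $\bDelta^{\bx}$ agree, so $\fro{\bDelta\del{\sfB}}\le18\eta$. There are finitely many sets $\sfB$, so we may let $\eta$ decrease to $\obs{\bDelta}$.
\end{proof}

\subsection{Proofs for pursuit improvement}
In Lemmas~\ref{lem:balanced}--\ref{lem:progress}, the constants $C$ do not depend on $\gamma$ or $C_\gamma$.

Fix $\bX$ and $\theta$. The \emph{load} $\lambda_l$ of slice $l$ is the sum of two quantities. The first is the contribution of slice $l$ to $\obs{(\bA-\bX)^\theta}^2$. The second is $\gamma/r$ times the total ridge leverage of the rows or columns that make up slice $l$, summed over the $d$ unfoldings of $\bX^\theta$.

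\begin{lemma}
\label{lem:balanced}
Let $\rank(\bX)\le2r$, let $\theta=(t,\bx)$ be balanced for $\bX$, and let $L=\obs{(\bA-\bX)^\theta}^2$. Then:
\begin{enumerate}
\item[(a)] $L\le2$, and $L\ge1/6$ if $t\le T-1$;
\item[(b)] $\lambda_l\le2/s$ for every slice $l$;
\item[(c)] at most $12ds$ slices have $x_l\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
No admissible change of $\theta$ lowers $\Psi$ by more than $1/(4s)\le1/4$. Lowering $t$ by one changes $\Psi$ by at most $1-\frac34L$, so $L\le2$. If $t\le T-1$, raising $t$ by one changes $\Psi$ by at most $3L+2d\gamma\log4-1$. For $\gamma\le1/(12d)$ this gives $L\ge1/6$.

Multiply slice $l$ of both $\bA^\theta$ and $\bX^\theta$ by $\sqrt u$, and let $\phi(u)$ be the resulting sum of the first two terms of~\eqref{eq:potential}. The first term is affine in $u$. For each unfolding $\bM$, one of $\bM\bM^\top$ and $\bM^\top\bM$ is affine and nondecreasing in $u$, and $\det(\bI+r\bM\bM^\top)=\det(\bI+r\bM^\top\bM)$. Hence $\phi$ is concave, and differentiating the determinants gives $\phi'(1)=\lambda_l$. It follows that
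\begin{equation*}
\phi(1/4)-\phi(1)\le-\tfrac34\lambda_l,\qquad\phi(4)-\phi(1)\le3\lambda_l .
\end{equation*}
Raising $x_l$ by one now shows that $\frac34\lambda_l\le\frac5{4s}$, which gives (b). If $x_l\ge1$, lowering it by one shows that $\lambda_l\ge\frac1{4s}$. The loads of the slices of one mode sum to at most $L+2d\gamma\le3$, which gives (c).
\end{proof}

The next lemma is what keeps the rank from growing. It places no bound on the norm of $\bX$ or $\bY$.

\begin{lemma}
\label{lem:extension}
Let $\bX$ and $\bY$ be matrices of rank at most $2r$ and $r$. Let $\bP$ and $\bP'$ be the coordinate projections that delete a set of rows and a set of columns, each of total ridge leverage at most $\gamma^2r/4$ in $\bX$. Let $\bD=\bP(\bY-\bX)\bP'$. Then $\bX+\bD$ is within Frobenius distance $C\gamma(1+\fro{\bD})$ of a matrix of rank at most $2r$.
\end{lemma}
\begin{proof}
Let $\bar\bP=\bI-\bP$ and $\bH=r\bX\bX^\top(\bI+r\bX\bX^\top)^{-1}$. Let $\bU$ be an orthonormal basis for the span of the left singular vectors of $\bX$ with singular value at least $r^{-1/2}$, and let $\bX_0=(\bI-\bU\bU^\top)\bX$. Then $\fro{\bX_0}^2\le2$ and $\bU\bU^\top+r\bX_0\bX_0^\top\preceq2\bH$. Taking the trace against $\bar\bP$ gives
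\begin{equation*}
\fro{\bar\bP\bU}^2\le\gamma^2r/2,\qquad\fro{\bar\bP\bX_0}\le\gamma .
\end{equation*}
Choose $\bU$ so that $\bU^\top\bar\bP\bU$ is diagonal. Split it as $[\bU_0,\bU_1]$, where $\bU_1$ collects the columns whose diagonal entry exceeds $\gamma^2$. Then $\bU_1$ has at most $r/2$ columns, $\|\bar\bP\bU_0\|_2\le\gamma$, and all singular values of $\bP\bU_0$ are at least $1/2$. Define
\begin{equation*}
\bJ=\bP+\bar\bP\bU_0(\bU_0^\top\bP\bU_0)^{-1}\bU_0^\top\bP ,
\end{equation*}
with $\bJ=\bP$ if $\bU_0$ is empty. This matrix satisfies $\bJ=\bJ\bP$, $\bJ\bU_0=\bU_0$ and $\|\bJ-\bP\|_2\le2\gamma$. Consequently
\begin{equation*}
\bX-\bJ\bX=(\bI-\bJ)\bU_1\bU_1^\top\bX+\big(\bar\bP\bX_0-(\bJ-\bP)\bX_0\big)
\end{equation*}
is a matrix of rank at most $r/2$ plus a matrix of Frobenius norm at most $4\gamma$.

Construct $\bJ'$ in the same way from $\bX^\top$ and $\bP'$. Then
\begin{equation*}
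\bX-\bJ\bX\bJ'^\top=(\bX-\bJ\bX)+\bJ(\bX-\bX\bJ'^\top)
\end{equation*}
is within $C\gamma$ of a matrix of rank at most $r$. Since $\bD=\bP\bD\bP'$, we also have $\fro{\bD-\bJ\bD\bJ'^\top}\le C\gamma\fro{\bD}$. Finally,
\begin{equation*}
\bJ(\bX+\bD)\bJ'^\top=\bJ\bP(\bX+\bD)\bP'\bJ'^\top=\bJ\bY\bJ'^\top
\end{equation*}
has rank at most $r$. The three matrices just considered sum to $\bX+\bD$.
\end{proof}

\begin{lemma}
\label{lem:progress}
Let $\Omega$ be good, and let $(\bX,\theta)$ be the state at the start of an iteration. Suppose that $t\le T-1$ and that $2^t\obs{\bA-\bY}\le\gamma$ for some $\bY$ of rank at most $r$. Then $\Psi(\bX_+,\theta_+)\le\Psi(\bX,\theta)-1/10$.
\end{lemma}
\begin{proof}
In this proof we write $\bA,\bY,\bX,\bX_+$ for the weighted tensors $\bA^\theta,\bY^\theta,\bX^\theta,\bX_+^\theta$. Their ranks are unchanged. By assumption and Lemma~\ref{lem:balanced}(a),
\begin{equation*}
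\obs{\bA-\bY}\le\gamma,\qquad\tfrac16\le\obs{\bA-\bX}^2\le2 .
\end{equation*}

\emph{The exceptional slices have small load.} The tensor $\bY-\bX$ has rank at most $3r$, and $\obs{\bY-\bX}\le2$. Apply Theorem~\ref{thm:rsc} and then Lemma~\ref{lem:flatten}. We obtain a set $\sfB$ of at most $Cb$ slices such that
\begin{equation*}
\bD:=(\bY-\bX)\del{\sfB}\in36\,\cK,\qquad\fro{\bD}\le36 .
\end{equation*}
By Lemma~\ref{lem:balanced}(b) and the choice of $s$,
\begin{equation}
\label{eq:load}
\sum_{l\in\sfB}\lambda_l\le Cb/s\le\gamma^3/4 .
\end{equation}

\emph{Step 4 approximates $\bD$.} The tensor $\bA-\bX-\bD$ equals $\bA-\bY$ outside $\sfB$, and equals $\bA-\bX$ on $\sfB$. By~\eqref{eq:load}, $\obs{\bA-\bX-\bD}\le2\gamma$. Since $\bD$ is feasible in Step 4, we get $\obs{\bA-\bX-\bZ}\le3\gamma$, and hence $\obs{\bZ-\bD}\le5\gamma$. As $\bZ-\bD\in72\,\cK$, inequality~\eqref{eq:isometry} gives $\fro{\bZ-\bD}\le107\gamma$.

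\emph{Step 5 loses little.} In each unfolding, $\sfB$ deletes a set of rows and a set of columns. By~\eqref{eq:load}, each set has total ridge leverage at most $\gamma^2r/4$. By Lemma~\ref{lem:extension}, every unfolding of $\bX+\bD$, and hence of $\bX+\bZ$, is within $C\gamma$ of a matrix of rank at most $2r$. Now~\eqref{eq:hosvd} gives
\begin{equation}
\label{eq:close}
\fro{\bX_+-\bX-\bD}\le C\gamma,\qquad\fro{\bX_+-\bX}\le C .
\end{equation}
The function $\sigma\mapsto\log(1+r\sigma^2)$ is $\sqrt r$-Lipschitz. The unfoldings of $\bX$ and $\bX_+$ have at most $2r$ nonzero singular values, and the vector of singular values is $1$-Lipschitz in the Frobenius norm. Therefore
\begin{equation}
\label{eq:F}
F(\bX_+)-F(\bX)\le\frac\gamma r\cdot d\sqrt r\sqrt{2r}\,\fro{\bX_+-\bX}\le C\gamma .
\end{equation}

\emph{A cheap reweighting makes the new residual small.} The tensor $(\bX_+-\bY)\del{\sfB}=(\bX_+-\bX-\bD)\del{\sfB}$ has rank at most $3r$ and Frobenius norm at most $C\gamma$. By Lemma~\ref{lem:flatten} and~\eqref{eq:isometry}, there is a set $\sfB'\supseteq\sfB$ of at most $Cb$ slices with $\obs{(\bX_+-\bY)\del{\sfB'}}\le C\gamma$. Thus
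\begin{equation*}
\obs{(\bA-\bX_+)\del{\sfB'}}\le C\gamma,\qquad\obs{\bA-\bX_+}\le C/\sqrt p ,
\end{equation*}
where the second bound follows from~\eqref{eq:close}.

Raise $x_l$ by $\log_2(1/(\gamma\sqrt p))$ for every $l\in\sfB'$, and evaluate~\eqref{eq:potential} at the new iterate with this weighting. The first term is now at most $C\gamma^2$. The second is at most $F(\bX_+)$, because shrinking a slice cannot increase $F$. The third grows by at most $C(b/s)\log(1/(\gamma p))$, which is at most $\gamma$ by~\eqref{eq:parameters} and $p\ge n^{-d/2}$.

Together with~\eqref{eq:F}, this shows that the potential has dropped by at least $\frac16-C\gamma\ge\frac18$. The weighting $\theta_+$ does at least as well, up to $1/(4s)\le1/40$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:approx}}
\begin{proof}
If $\obs{\bA}=0$ we return zero, so assume $\obs{\bA}=1$. Fix $\bY$ of rank at most $r$, and let $(\hat\bX,(t,\bx))$ be the final state. Its weighting is balanced, so $|\sfM|\le12ds$ by Lemma~\ref{lem:balanced}(c). Every position outside $\sfM$ has weight at least $2^{t-d}$, so Lemma~\ref{lem:balanced}(a) gives
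\begin{equation*}
\obs{(\bA-\hat\bX)\del{\sfM}}\le\sqrt2\cdot2^{d-t}.
\end{equation*}
The initial potential is at most $2$, by comparison with the zero weighting, and $\Psi\ge-t$ always. If all $T$ iterations are accepted, then $t\ge T/10-2$. Otherwise the hypothesis of Lemma~\ref{lem:progress} fails at the final state, so $t>T-1$ or $2^{-t}<\obs{\bA-\bY}/\gamma$. In every case
\begin{equation*}
2^{-t}\le4\cdot2^{-T/10}+\obs{\bA-\bY}/\gamma .
\end{equation*}
Since $\gamma$ depends only on $d$, the theorem follows.
\end{proof}

\subsection{Proofs for recovery bounds}

\subsubsection{Proof of Theorem~\ref{thm:recovery}}
\begin{proof}
By Theorem~\ref{thm:isometry} we may assume that $\Omega$ is good. The tensor $\bDelta=(\hat\bX-\bY)\del{\sfM}$ has rank at most $3r$. By Theorem~\ref{thm:approx} and the triangle inequality, $\obs{\bDelta}\le C\obs{\bA-\bY}+C\,2^{-T/10}\obs{\bA}$. Apply Theorem~\ref{thm:rsc} to $\bDelta$ and add the resulting $O(b)$ slices to $\sfM$. The sample bound follows by solving $Cs\le\varepsilon n$ for $p$ in~\eqref{eq:parameters}.
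\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:full}}
\begin{proof}
We repair the excluded slices by regression, as is done for matrices in~\cite{kelner}. We may assume $\mu r\le n$. Let $q=\lceil C(\mu r)^{d-1}\log(2r)\rceil$, and apply Theorem~\ref{thm:recovery} with $\bA=\bY$ and $\varepsilon=1/(100q)$. (If this requires $p>1$, observe every entry instead.) We get a tensor $\bX$ whose entries are within $\eta=n^{O(1)}2^{-T/10}\fro{\bY}$ of those of $\bY$, outside an unknown set $\sfB$ of at most $n/(100q)$ slices.

Fix a mode $m$, and write $\bX,\bY$ for the unfoldings along it. Call a row or column \emph{bad} if it lies in a slice of $\sfB$. Let $\bU,\bV$ be orthonormal bases of the column and row spaces of $\bY$. The row space lies in the tensor product of the column spaces of the other modes. So the rows of $\bV$ have squared norm at most $(\mu r/n)^{d-1}$.

Fix a row $i$. In one trial, draw a list $\sfI$ of $q$ uniform row indices, and take $q$ fresh observations of row $i$ at uniform columns $\sfJ$. By Fact~\ref{fact:tails}(b) and a union bound, the following hold with probability at least $0.9$: no chosen row or column is bad, $\bU_\sfI^\top\bU_\sfI\succeq n^{-1}\bI$, and $\bV_\sfJ^\top\bV_\sfJ\succeq n^{-d}\bI$. In that case row $i$ of $\bY$ equals $\ba_*^\top\bY_\sfI$ for some $\|\ba_*\|\le\sqrt n$.

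Choose $\ba$ to minimize $\|\ba^\top\bX_{\sfI\sfJ}-\bY_{i\sfJ}\|$ subject to $\|\ba\|\le\sqrt n$. Since $\fro{\bX_{\sfI\sfJ}-\bY_{\sfI\sfJ}}\le q\eta$, comparison with $\ba_*$ gives $\|\ba^\top\bY_{\sfI\sfJ}-\bY_{i\sfJ}\|\le2\sqrt n\,q\eta$. The vector $\ba^\top\bY_\sfI-\bY_i$ lies in the row space, so its norm is at most $n^{d/2}$ times this. Hence $\ba^\top\bX_\sfI$ is within $n^{O(1)}\eta$ of $\bY_i$ in every column that is not bad.

Replace each row by the entrywise median of $O(\log n)$ independent trials. With probability at least $1-n^{-10}$, this removes all slices of mode $m$ from $\sfB$ and multiplies $\eta$ by $n^{O(1)}$. The argument used only the entrywise accuracy of $\bX$, so we can repeat it for each mode in turn. Then $T=O(\log(n/\delta))$ gives the stated error. Finally, $O(nq\log n)$ further uniform entries supply all the fresh observations, with probability at least $1-n^{-10}$.
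\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Suppose that such an algorithm exists. Choose the noise rate $\eta\le0.01$ with $5C_0^2\eta\le0.005$. Given a 3-XOR instance, assign each triple to a training set or a test set by a fair coin. The training set is then a mask of rate $p$ on $[n_0]^3$.

Fix $r$ diagonal blocks of side $n_0$ in $[n]^3$, no two sharing a slice. Put the training set in a uniformly random block, and generate independent planted instances of rate $p$ in the others. Outside the blocks, reveal the value zero at rate $p$. Run the algorithm on this input. Declare ``planted'' if the signs of $\hat\bX$ on the chosen block agree with at least $70\%$ of the test labels.

If the labels are uniform, the test labels are independent of $\hat\bX$. There are about $n_0^{3/2-\zeta}$ of them, so we declare ``planted'' with probability $o(1)$.

In the planted case, the input is a sample of a tensor $\bA$ obtained by flipping signs in a block diagonal tensor $\bY$ with $r$ rank one blocks. The triple $(\bA,\bY,\Omega)$ is independent of which block was chosen. With probability $1-o(1)$ we have $\obs{\bA-\bY}^2\le5\eta rn_0^3$. A wrong sign contributes at least $1$ to the squared error, and each slice contains at most $n_0^2$ block entries. So when the algorithm succeeds and $n_0$ is large, the number of wrong signs in the blocks is at most
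\begin{equation*}
\Big(C_0\sqrt{5\eta rn_0^3}+1\Big)^2+|\sfB|\,n_0^2\le0.02\,rn_0^3 .
\end{equation*}
By Markov's inequality, with conditional probability at least $0.8$ the chosen block has at most $10\%$ wrong signs. The test triples are uniform among the $(1-o(1))n_0^3$ triples outside the training set, and their flips are independent of $\hat\bX$. The agreement then exceeds $70\%$ with probability $1-o(1)$. We thus declare ``planted'' with probability at least $0.72-o(1)$, which contradicts Hypothesis~\ref{hyp:xor}.
\end{proof}

\end{document}
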